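\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hS}{\widehat S}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hth}{\widehat\theta}

\title{The Minimax Regret of Assortment Selection and Pricing\\ with Censored Preference Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

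\begin{abstract}
We study dynamic assortment selection and pricing under the censored multinomial logit (C-MNL) model, in which a buyer ignores every product priced above its valuation. For feature dimension $d$, assortment capacity $K$ and horizon $T$, Kim and Oh (2025) proved a regret bound of $\tilde O(d^{3/2}\sqrt{T/\kappa}+d^3/\kappa)$, where $1/\kappa\ge (K+1)^2$. Under the same assumptions, we show that the minimax regret over catalogues of arbitrary size is
\[
\Theta\Big(\big(\sqrt d+d/K\big)\sqrt{T\log(e+T/d^2)}\Big)
\]
for all $d\ge2$, $K\ge1$ and $T\ge d^2$, with universal constants. The upper bound is attained in polynomial time. Our algorithm uses censoring as a source of information, and needs only $O(d\log^2T)$ rounds to locate the valuations. All of the $\sqrt T$ regret comes from the effect of unknown price sensitivities on the choice of assortment.
\end{abstract}

\section{Introduction}

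An online seller has to decide which products to display and what to charge, and must learn demand from the resulting sales. Many buyers will not consider a product that costs more than it is worth to them. The censored multinomial logit (C-MNL) model of \citet{kim2025} captures this behavior by deleting overpriced products before a logit choice is made. The seller does not see which products were deleted.

\citet{kim2025} avoid censoring by pricing at lower confidence bounds (LCB) on the valuations. Their main theorem gives regret $\tilde O(d^{3/2}\sqrt{T/\kappa}+d^3/\kappa)$, and they ask whether the dependence on $d$ can be improved. A policy that is never censored learns valuations only through logit probabilities, so its prices approach the valuations slowly.

In this work, we provoke censoring on purpose. A product offered alone sells with probability at least $1/2$ when its price is at most its valuation, and never sells otherwise. This jump permits a search that converges geometrically. What remains is to choose assortments while learning price sensitivities, and we determine the exact order of the cost of doing so.

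\paragraph{Summary of Our Contributions.} Let $\ell_T:=\log(e+T/d^2)$.
\begin{itemize}
\item We give a pricing strategy that, with high probability, prices every product within $O(d\log T/T^2)$ below its valuation in all but $O(d\log^2T)$ rounds, even for adversarial features.
\item We combine it with a randomized assortment rule to obtain regret $O((\sqrt d+d/K)\sqrt{T\ell_T}+d\log^2T)$ in polynomial time (Theorem~\ref{thm:upper}). No term involves $\kappa$. This answers the question of \citet{kim2025}.
\item We prove a lower bound that matches up to a universal constant for every $T\ge d^2$, including the logarithmic factor (Theorem~\ref{thm:lower}).
\item We show that with known price sensitivities the minimax regret is $\min\{d,T\}$ up to logarithmic factors (Theorem~\ref{thm:known}).
\end{itemize}

\section{Related Work}

\paragraph{Dynamic Pricing and Assortment Selection.}
The closest work is \citet{kim2025}, whose bound is the best we know of for C-MNL. We keep their idea of pricing below the valuation so that feedback follows an ordinary MNL law. Without censoring, \citet{erginbas2025} and \citet{zhang2026} obtain regret $\tilde O(d\sqrt{KT}/L_0)$ and $\tilde O(\sqrt{dT\log N}/L_0)$, respectively, for $N$ products whose price sensitivities are at least $L_0>0$. These results do not cover thresholds or vanishing sensitivities.

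For contextual MNL bandits with given prices, \citet{chen2020} prove a lower bound of $\Omega(d\sqrt T/K)$, and \citet{lee2024} prove an upper bound of $\tilde O(d\sqrt T+d^2/\kappa)$. \citet{lee2024} also state stronger lower bounds, which we discuss in Section~\ref{sec:lower}. One of our hard instances replicates products as in \citet{chen2020}. The logarithmic factor in our lower bound comes from the multi-stage idea that \citet{li2019} introduced for linear bandits.

\paragraph{Contextual Search.}
Learning a linear valuation from threshold feedback is known as contextual search \citep{cohen2020}, and \citet{liu2021} treat feedback that is flipped with a fixed probability. From \citet{leme2022} we borrow the use of a log-concave density and the idea of tracking its mass near the true parameter. Our update is different because we face one-sided noise at an unknown, varying rate, and because we must certify the valuations of products that are not queried.

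\paragraph{Exploration through Online Regression.}
Our assortment rule follows the reduction of \citet{foster2020a}. It uses inverse gap weighting \citep{abe1999} and the log-determinant barrier of \citet{foster2020b}, who also solve the barrier problem by a Frank--Wolfe method. \citet{zhangluo2024} applied such reductions to MNL bandits, with bounds that grow polynomially in $N$ and $K$. Our estimator is an online Newton step \citep{hazan2007}, similar to those of \citet{lee2024} and \citet{kim2025}.

\section{Problem Statement}

There are $N$ products and two unknown parameters $\theta_v,\theta_\alpha\in\RR^d$. At the start of round $t\in[T]$, the seller observes features $x_{i,t},w_{i,t}\in\RR^d$ for each $i\in[N]$. These may depend on the parameters and on the past. Product $i$ has valuation $v_{i,t}:=x_{i,t}^\top\theta_v\ge0$ and price sensitivity $\alpha_{i,t}:=w_{i,t}^\top\theta_\alpha\ge0$. The seller offers a set $S_t\subseteq[N]$ with $|S_t|\le K\le N$ at prices $p_{i,t}\ge0$. It then observes only the choice $i_t\in S_t\cup\{0\}$, where $0$ means no purchase.

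\begin{definition}[C-MNL model, \citealp{kim2025}]
Given $(S,p)$, product $i\in S$ is bought with probability
\[
\PP_t(i|S,p):=\frac{\exp(v_{i,t}-\alpha_{i,t}p_i)\one(p_i\le v_{i,t})}{1+\sum_{j\in S}\exp(v_{j,t}-\alpha_{j,t}p_j)\one(p_j\le v_{j,t})}.
\]
\end{definition}

The expected revenue is $R_t(S,p):=\sum_{i\in S}p_i\PP_t(i|S,p)$. Let $R_t^*$ be its maximum over $|S|\le K$ and $p\in\RR_{\ge0}^N$. The regret of a policy $\pi$ is
\[
R^\pi(T):=\sum_{t\in[T]}\EE\big[R_t^*-R_t(S_t,p_t)\big].
\]
We write $\BB$ for the Euclidean unit ball in $\RR^d$ and $S_+:=S\cup\{0\}$. We assume $T\ge4$, and drop the index $t$ when the round is fixed. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal.

\section{Algorithm and Regret Analysis}

\subsection{Design-based Assortment-selection with Search-based Pricing: \texttt{DA-SP}}

Each round of Algorithm~\ref{alg} is either a \emph{probing round}, used to learn $\theta_v$, or a \emph{selling round}, used to earn revenue and learn $\theta_\alpha$. The parameters are
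\[
\Lambda:=4d\log T,\qquad \eta:=\frac1{1000\log T},\qquad r:=\min\{d,N\},\qquad \gamma:=\sqrt{\frac{(1+r/K^2)T}{d\,\ell_T}}.
\]

\paragraph{Pricing.}
We maintain a log-concave weight $F$ on $\BB$, initially $F\equiv1$. Let $\bar m_i$ and $\bar s_i$ be the mean and standard deviation of $x_i^\top\theta$ when $\theta$ has density proportional to $F$. The algorithm may use any estimates satisfying
\begin{equation}\label{eq:tol}
|m_i-\bar m_i|\le \bar s_i/100,\qquad \bar s_i\le s_i\le2\bar s_i .
\end{equation}
If some product has $s_i>T^{-2}$, we probe it by offering it alone at price $\max\{m_i,0\}$. With $y\in\{0,1\}$ indicating a sale, we update
\begin{equation}\label{eq:F}
F(\theta)\leftarrow F(\theta)\exp\Big(\eta\, h_y\Big(\frac{x_i^\top\theta-m_i}{s_i}\Big)\Big),\qquad h_y(z):=\Big(y-\frac14\Big)z-\frac{|z|}8 .
\end{equation}
The linear term favors the true parameter in expectation. The term $-|z|/8$ shrinks the total weight and preserves log-concavity. If no product needs probing, the round is a selling round, with prices
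\begin{equation}\label{eq:price}
p_i:=\min\big\{1,\max\{0,\;m_i-3\Lambda T^{-2}\}\big\}.
\end{equation}

\paragraph{Estimation.}
In a selling round, we treat $p_i$ as if it were the valuation. Put $\phi_i:=-p_iw_i$, $\phi_0:=0$ and $p_0:=0$. For $\theta\in\BB$ and $i\in S_+$, define the surrogate model
\[
a_i(\theta):=e^{p_i+\phi_i^\top\theta},\qquad P_\theta(i|S):=\frac{a_i(\theta)}{\sum_{j\in S_+}a_j(\theta)},\qquad Q_\theta(S):=\sum_{i\in S}p_iP_\theta(i|S),
\]
and let $Q_\theta^*:=\max_{|S|\le K}Q_\theta(S)$. Let $\Sigma(S)$ be the covariance matrix of $\phi_I$ for $I$ uniform on $S_+$. After observing $i_t$, we set $g_t:=\sum_{i\in S_t}P_{\hth_t}(i|S_t)\phi_i-\phi_{i_t}$ and
\begin{equation}\label{eq:ons}
H_{t+1}:=H_t+e^{-2}\Sigma_t(S_t),\qquad \hth_{t+1}:=\argmin_{\theta\in\BB}\Big\{g_t^\top\theta+\tfrac12\|\theta-\hth_t\|_{H_{t+1}}^2\Big\}.
\end{equation}

\paragraph{Assortment selection.}
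Given the current estimate $\hth$, define
\[
\hQ:=Q^*_{\hth},\qquad b_i:=a_i(\hth)(p_i-\hQ),\qquad G(S):=\hQ-\sum_{i\in S}b_i,\qquad \Gamma(S):=\frac{G(S)}{|S|+1}.
\]
Let $J:=\{i\in[N]:p_i>\hQ\}$, and let $\hS$ consist of the $\min\{K,|J|\}$ members of $J$ with the largest scores $b_i$. By Lemma~\ref{lem:mnl}(a), $G(\hS)=0$ and $G(S)\ge0$ whenever $|S|\le K$. We draw $S_t$ from a distribution $\mathcal D$ with three components.

\emph{(i) High-price sets.} For $j=0,\dots,\lceil\log_2K\rceil$, let $J_j$ consist of the $\min\{2^j,K,|J|\}$ highest-priced members of $J$, with ties broken by index. We give $J_j$ mass
\[
\omega_j:=\frac{2^{-j}}{8(1+\gamma\Gamma(J_j))}.
\]
These masses sum to at most $1/4$.

\emph{(ii) Half-swaps.} This component is used only when $|J|>K$, and then has mass $1/4$. For a distribution $q$ on $K$-subsets $S$ of $J$, define
\[
\psi_i:=\phi_i-\frac1{K+1}\sum_{j\in\hS_+}\phi_j,\qquad M(S):=\frac1K\sum_{i\in S\setminus\hS}\psi_i\psi_i^\top,\qquad V:=\gamma^{-2}I_d+\EE_qM .
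\]
Using Lemma~\ref{lem:design}, we find $q$ such that
\begin{equation}\label{eq:design}
\tr(V^{-1}M(S))+\gamma K\,\EE_qG\le\gamma K\,G(S)+2r\qquad\text{for every $K$-subset $S$ of $J$.}
\end{equation}
We draw $S\sim q$, pair the elements of $S\setminus\hS$ with those of $\hS\setminus S$, and split the pairs into two groups of size at most $\lceil K/2\rceil$. Applying the exchanges of the first or the second group to $\hS$ gives sets $S'$ and $S''$, respectively. We offer one of these two sets uniformly at random. Because about half of $\hS$ is retained, the buyer compares the new products directly with the incumbent ones.

\emph{(iii) Greedy set.} The remaining mass, which is at least $1/2$, goes to $\hS$.

\begin{algorithm}[t]
\caption{Design-based Assortment-selection with Search-based Pricing (\texttt{DA-SP})}\label{alg}
\DontPrintSemicolon
\textbf{Init:} $F\equiv1$ on $\BB$, $\hth_1\leftarrow0$, $H_1\leftarrow dI_d$\;
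\For{$t=1,\dots,T$}{
Observe the features and compute $(m_i,s_i)_{i\in[N]}$ satisfying \eqref{eq:tol}\;
\eIf{some $i$ has $s_i>T^{-2}$}{
Offer $\{i\}$ at price $\max\{m_i,0\}$ and update $F$ by \eqref{eq:F}\tcp*{Probing}
$(\hth_{t+1},H_{t+1})\leftarrow(\hth_t,H_t)$\;
}{
Set prices by \eqref{eq:price} and offer $S_t\sim\mathcal D$\tcp*{Selling}
Observe $i_t$ and compute $(\hth_{t+1},H_{t+1})$ by \eqref{eq:ons}\;
}}
\end{algorithm}

\subsection{Regret Analysis of Algorithm~\ref{alg} (\texttt{DA-SP})}

We use the same regularity condition as \citet{kim2025}.

\begin{assumption}\label{ass}
The vectors $\theta_v$, $\theta_\alpha$, $x_{i,t}$ and $w_{i,t}$ lie in $\BB$ for all $i\in[N]$ and $t\in[T]$.
\end{assumption}

In particular, $v_{i,t},\alpha_{i,t}\in[0,1]$, and the regret of each round lies in $[0,1]$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} satisfies
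\[
R^\pi(T)=O\Bigg(\sqrt{\Big(1+\frac{\min\{d,N\}}{K^2}\Big)\,dT\,\ell_T}\;+\;d\log^2T\Bigg).
\]
For $T\ge d^2$, this is $O\big((\sqrt d+d/K)\sqrt{T\ell_T}\big)$.
\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{app:upper} contains the complete proof. Each probe multiplies the integral of $F$ by at most $e^{-\eta/200}$, while a supermartingale argument keeps $F(\theta_v)$ above $e^{-\Lambda}$. This limits the number of probes to $O(\Lambda/\eta)$. By log-concavity, it also places every valuation within $3\Lambda\max\{s_i,T^{-2}\}$ of $m_i$. Hence the surrogate model is accurate in selling rounds.

In a selling round, we show that for every $\theta\in\BB$,
\begin{equation}\label{eq:dec}
Q_\theta^*-\EE_{S\sim\mathcal D}\,Q_\theta(S)=O\Big(\frac{1+r/K^2}\gamma+\gamma\,\EE_{S\sim\mathcal D}\|\theta-\hth\|_{\Sigma(S)}^2\Big).
\end{equation}
If the capacity does not bind, an optimal set consists of the highest-priced products, and component (i) explores it at a cost free of $d$. If the capacity binds, every product outside $\hS$ has score at most $1/K$, which gives the factor $K^{-2}$ for component (ii). The estimation errors in \eqref{eq:dec} sum to $O(d\ell_T)$, and $\gamma$ balances the two terms.
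\end{proof}

The quantity $\kappa$ of \citet{kim2025} is the infimum of the product of a purchase probability and the no-purchase probability in the uncensored model. Evaluating it at the zero parameter and a set of size $K$ gives $1/\kappa\ge(K+1)^2$. Their leading term is therefore at least of order $d^{3/2}K\sqrt T$. Ignoring logarithms, Theorem~\ref{thm:upper} reduces it by a factor of order at least $\min\{dK,\sqrt d\,K^2\}$. It also replaces their additive term $d^3/\kappa$ by $d\log^2T$.

The algorithm runs in time polynomial in $N$, $d$ and $T$ (Appendix~\ref{app:comp}). Its cost per round is higher than that of the algorithm of \citet{kim2025}, and we have not optimized the constants.

\section{Regret Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $T\ge d^2$. In each case below, every policy $\pi$ has the stated regret on some instance that satisfies Assumption~\ref{ass} and has a deterministic feature sequence.
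\begin{enumerate}
\item[(a)] If $N\ge K\ge2$, then $R^\pi(T)=\Omega(\sqrt{dT\ell_T})$.
\item[(b)] If $K\ge1$ and $N\ge K2^{d-1}$, then $R^\pi(T)=\Omega(d\sqrt{T\ell_T}/K)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{app:lower} contains the complete proof. The valuations are known. The parameter $\theta_\alpha$ encodes $d-1$ signs at each of $\Theta(\ell_T)$ scales, and the features in stage $j$ magnify the $j$-th scale. In (a), a sign determines whether a cheaper second product should be added to the assortment. In (b), the signs determine which of $2^{d-1}$ product types should fill it. The gaps are small enough that no sign can be identified reliably by the end of its stage.
\end{proof}

When $K=1$, the bound in (b) dominates $\sqrt{dT\ell_T}$. Theorems~\ref{thm:upper} and~\ref{thm:lower} thus give the following.

\begin{corollary}
Let $d\ge2$ and $T\ge d^2$. If $N\ge K2^{d-1}$, the minimax regret is $\Theta((\sqrt d+d/K)\sqrt{T\ell_T})$. If $N\ge K\ge2$ and $\min\{d,N\}\le K^2$, it is $\Theta(\sqrt{dT\ell_T})$.
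\end{corollary}

For uncensored MNL bandits with outside weight one, \citet{lee2024} state lower bounds of $\Omega(d\sqrt{T/K})$ for uniform rewards and $\Omega(d\sqrt T)$ for general rewards. Their model differs from ours, but Lemmas~\ref{lem:est} and~\ref{lem:dec} rely only on bounded linear utilities. Our analysis is therefore at odds with those statements when $d$ and $K$ are both large, and we do not use them. The effect behind our rate can be checked directly. Offering $K/2$ copies each of two unit-reward products with a small utility gap $\delta$ loses $O(\delta/K)$ revenue relative to $K$ copies of the better one. Yet it yields $\Omega(\delta^2)$ divergence about the sign of the gap, whereas $K$ identical products yield only $O(\delta^2/K)$.

The next result, proved in Appendix~\ref{app:known}, isolates the cost of the unknown valuations.

\begin{theorem}\label{thm:known}
Suppose that Assumption~\ref{ass} holds and $\theta_\alpha$ is known. Then regret $O(d\log^2T)$ is achievable. If $d\ge2$ and $N\ge2^{d-1}$, every policy has regret at least $\frac1{20}\min\{T,\lfloor\frac{d-1}{64\log(K+1)}\rfloor\}$ on some instance.
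\end{theorem}

\section{Conclusion}

We have determined the minimax regret of the C-MNL problem in $d$, $K$ and $T$, up to universal constants, for $T\ge d^2$. Valuations can be learned at a cost that is polylogarithmic in $T$, so the rate is set by the price sensitivities. Our results do not settle the exact dependence on $N$ for catalogues of intermediate size. They also rely on the sharp threshold of the model, and do not cover the variant with noisy thresholds.

\appendix
\section{Appendix}

\subsection{Notation Table for the Proofs}

\begin{center}
\begin{tabular}{ll}
\toprule
$\nu$ & uniform probability measure on $\BB$\\
$F_n$ & the weight $F$ after $n$ probes\\
$Z_n$, $\mu_n$ & $\int F_n\,d\nu$, and the probability measure $F_n\,d\nu/Z_n$\\
$F_n$ is \emph{good} & $F_n(\theta_v)\ge e^{-\Lambda}$\\
$E_t$ & event that every weight formed before round $t$ is good\\
$\chi_t$ & indicator that $E_t$ holds and $t$ is a selling round\\
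$\varepsilon$ & $6\Lambda T^{-2}$, so that $\varepsilon T=O(d)$\\
\bottomrule
\end{tabular}
\end{center}

The events $E_t$ decrease with $t$, and $\chi_t$ is determined before $S_t$ is drawn. Standard facts on logit models and log-concave laws are collected in Appendix~\ref{app:nec}.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We begin with the valuation search.

\begin{lemma}\label{lem:search}
We have $\PP(E_T)\ge1-1/T$. At most $400\Lambda/\eta+1$ probing rounds $t$ occur while $E_t$ holds. If $\chi_t=1$, then $v_{i,t}-\varepsilon\le p_{i,t}\le v_{i,t}$ for all $i\in[N]$.
\end{lemma}

\begin{proof}
The function $h_y$ is concave and $1$-Lipschitz, with $h_y(0)=0$. In particular, each $\mu_n$ is log-concave.

\emph{Step 1: the total weight contracts for either outcome.} Consider a probe of product $i$, and let $z(\theta):=(x_i^\top\theta-m_i)/s_i$. By \eqref{eq:tol}, under $\mu_n$ we can write $z=\lambda(X+u)$. Here $X$ is log-concave with mean $0$ and variance $1$, $|u|\le1/100$, and $\lambda\in[1/2,1]$. By Lemma~\ref{lem:lc}, $\EE|X+u|\ge\int_0^{1/2}(1-2s)\,ds=1/4$. Hence, for both values of $y$,
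\[
\EE_{\mu_n}h_y(z)\le\lambda\Big(\frac3{400}-\frac1{32}\Big)\le-\frac1{100}.
\]
Lemma~\ref{lem:lc} also gives $\mu_n(|z|>s)\le e^{1.01-s}$. Since $\eta\le10^{-3}$,
\[
\EE_{\mu_n}\big[z^2e^{\eta|z|}\big]\le e^{1.01}\int_0^\infty(2s+\eta s^2)e^{-(1-\eta)s}\,ds\le6.
\]
Using $e^s\le1+s+s^2e^{|s|}/2$, we get $Z_{n+1}/Z_n\le1-\eta/100+3\eta^2\le e^{-\eta/200}$. Thus $Z_n\le e^{-\eta n/200}$.

\emph{Step 2: consequences of a good weight.} Let $U:=\theta_v+T^{-3}(\BB-\theta_v)\subseteq\BB$. Then $\nu(U)=T^{-3d}$, and every point of $U$ is within $2T^{-3}$ of $\theta_v$. Each probe has $s_i>T^{-2}$, so $\log F_n$ is Lipschitz with constant $n\eta T^2\le T^3/2$. If $F_n$ is good, then
\[
\int_UF_n\,d\nu\ge e^{-\Lambda-1}T^{-3d}\ge e^{-2\Lambda}.
\]
With Step 1, this gives $n\le400\Lambda/\eta$, which is the second claim. It also gives $\mu_n(U)\ge e^{-2\Lambda}$.

For any product $i$, Lemma~\ref{lem:lc} yields $\mu_n(|x_i^\top\theta-\bar m_i|>(2\Lambda+2)\bar s_i)\le e^{-2\Lambda-1}$. This is trivial if $x_i=0$. Some point of $U$ therefore satisfies $|x_i^\top\theta-\bar m_i|\le(2\Lambda+2)\bar s_i$, and so
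\begin{equation}\label{eq:cert}
|v_i-m_i|\le(2\Lambda+2.01)s_i+2T^{-3}\le3\Lambda\max\{s_i,T^{-2}\}.
\end{equation}
In a selling round, it follows that $m_i-3\Lambda T^{-2}\in[v_i-\varepsilon,v_i]$. Clipping to $[0,1]$ preserves this, because $v_i\in[0,1]$. This is the third claim.

\emph{Step 3: the weight stays good.} Consider a probe made from a good weight, and put $z:=z(\theta_v)$. By \eqref{eq:cert}, $|z|\le3\Lambda$. If $z<0$, the product is censored, so $y=0$ and $h_y(z)=|z|/8$. If $z\ge0$, the price is at most $v_i$, and the utility is nonnegative because $\alpha_i\le1$. Then $\PP(y=1)\ge1/2$. In both cases, $\EE h_y(z)\ge|z|/8$.

Let $\beta:=1/(24\Lambda)$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,
\[
\EE e^{-\beta h_y(z)}\le1-\beta|z|/8+\beta^2z^2\le1 .
\]
Thus $F(\theta_v)^{-\beta/\eta}$, stopped at the first weight that is not good, is a nonnegative supermartingale starting at $1$. At such a weight it exceeds $e^{\beta\Lambda/\eta}=e^{1/(24\eta)}\ge T$. Markov's inequality gives the first claim.
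\end{proof}

Next we pass to the surrogate model. Its utilities $p_i(1-w_i^\top\theta)$ lie in $[0,2]$ for all $\theta\in\BB$.

\begin{lemma}\label{lem:sur}
If $\chi_t=1$, then $R_t^*-R_t(S,p_t)\le Q^*_{\theta_\alpha}-Q_{\theta_\alpha}(S)+3\varepsilon$ for every $|S|\le K$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mnl}(d), $R_t^*=R_t(A,v)$ for some $|A|\le K$. Passing from $R_t(A,v)$ to $Q_{\theta_\alpha}(A)$ changes each price and each utility by at most $\varepsilon$. Lemma~\ref{lem:mnl}(b) then gives $R_t^*\le Q^*_{\theta_\alpha}+2\varepsilon$. At prices $p_t$ nothing is censored, and the true and surrogate utilities differ by $v_i-p_i\in[0,\varepsilon]$. Hence $R_t(S,p_t)\ge Q_{\theta_\alpha}(S)-\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:est}
We have $\EE\sum_{t\in[T]}\chi_t\|\hth_t-\theta_\alpha\|^2_{\Sigma_t(S_t)}=O(d\ell_T)$.
\end{lemma}

\begin{proof}
Write $\Delta_t:=\hth_t-\theta_\alpha$ and $\Sigma_t:=\Sigma_t(S_t)$. Fix a round with $\chi_t=1$, and let $\EE_t$ condition on everything before $i_t$ is drawn. The point $\hth_{t+1}$ is the projection of $\hth_t-H_{t+1}^{-1}g_t$ onto $\BB$ in the $H_{t+1}$-norm. Therefore
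\begin{equation}\label{eq:step}
\|\Delta_{t+1}\|^2_{H_{t+1}}\le\|\Delta_t\|^2_{H_t}+e^{-2}\|\Delta_t\|^2_{\Sigma_t}-2g_t^\top\Delta_t+\|g_t\|^2_{H_{t+1}^{-1}}.
\end{equation}

Put $f_i:=\phi_i^\top\Delta_t\in[-2,2]$. By Lemma~\ref{lem:mnl}(b,c), the mean of $f$ under $P_{\hth_t}$ exceeds its mean under $P_{\theta_\alpha}$ by $\int_0^1\Var_{P_{\theta_\alpha+s\Delta_t}}(f)\,ds\ge e^{-2}\|\Delta_t\|_{\Sigma_t}^2$. Its mean under the true choice law is within $2\varepsilon$ of its mean under $P_{\theta_\alpha}$. Hence
\[
\EE_t[g_t^\top\Delta_t]\ge e^{-2}\|\Delta_t\|^2_{\Sigma_t}-2\varepsilon.
\]

Let $I\sim P_{\hth_t}(\cdot|S_t)$ be independent of $i_t$. By Jensen's inequality and Lemma~\ref{lem:mnl}(c),
\[
\EE_t[g_tg_t^\top]\preceq\EE_t[(\phi_I-\phi_{i_t})(\phi_I-\phi_{i_t})^\top]\preceq2e^4\Sigma_t=2e^6(H_{t+1}-H_t).
\]
Concavity of $\log\det$ gives $\tr(H_{t+1}^{-1}(H_{t+1}-H_t))\le\log(\det H_{t+1}/\det H_t)$. Substituting into \eqref{eq:step},
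\[
e^{-2}\|\Delta_t\|^2_{\Sigma_t}\le\|\Delta_t\|_{H_t}^2-\EE_t\|\Delta_{t+1}\|^2_{H_{t+1}}+4\varepsilon+2e^6\log\frac{\det H_{t+1}}{\det H_t}.
\]
Probing rounds leave $(\hth,H)$ unchanged, and $\one(E_{t+1})\le\one(E_t)$. So the terms $\EE[\one(E_t)\|\Delta_t\|^2_{H_t}]$ telescope. Finally, $\|\Delta_1\|_{H_1}^2\le d$ and $\varepsilon T=O(d)$, while $\tr\Sigma_t\le1$ implies $\log(\det H_{T+1}/\det H_1)\le d\log(1+T/d^2)$.
\end{proof}

We now turn to the assortment rule, and first check that it is well defined.

\begin{lemma}\label{lem:design}
If $|J|>K$, a distribution $q$ satisfying \eqref{eq:design} exists and can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $\Phi(q):=\log\det V-\gamma K\,\EE_qG$, and start from the point mass at $\hS$. We have $\tr M(S)\le4$, $\gamma^2\le2T$ and $G\ge0$. Hence $\Phi$ can exceed its initial value by at most $d\log(1+8T)$.

The derivative of $\Phi$ along the segment from $q$ to the point mass at $S$ is
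\[
\tr(V^{-1}M(S))-\tr(V^{-1}\EE_qM)-\gamma K\big(G(S)-\EE_qG\big).
\]
Here $\tr(V^{-1}\EE_qM)\le\operatorname{rank}(\EE_qM)\le r$. So if $S$ violates \eqref{eq:design}, the derivative exceeds $r\ge1$. Along the segment, the second derivative is at least $-\gamma^4\|M(S)-\EE_qM\|_F^2\ge-256T^2$. A step of length $1/(256T^2)$ therefore increases $\Phi$ by at least $1/(512T^2)$, and no violation remains after $O(dT^2\log T)$ steps.

Up to a constant, $\tr(V^{-1}M(S))-\gamma KG(S)$ is a sum over $i\in S$. The most violated constraint can thus be found by sorting.
\end{proof}

\begin{lemma}\label{lem:dec}
In every selling round, \eqref{eq:dec} holds for all $\theta\in\BB$.
\end{lemma}

\begin{proof}
Let $\Delta:=\theta-\hth$ and $\delta_i:=\phi_i^\top\Delta\in[-2,2]$. Let $D(S):=\|\Delta\|_{\Sigma(S)}$, the standard deviation of $\delta$ under the uniform law on $S_+$. Put $\bar D^2:=\EE_{\mathcal D}D(S)^2$. Since $2\bar D\le1/\gamma+\gamma\bar D^2$, any term of order $\bar D$ is absorbed by the right side of \eqref{eq:dec}. We bound $\hQ-\EE_{\mathcal D}Q_\theta(S)$ and $Q_\theta^*-\hQ$ separately.

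\emph{Step 1: the offered set.} Lemma~\ref{lem:mnl}(a) gives $\hQ-Q_{\hth}(S)\le\Gamma(S)$. Lemma~\ref{lem:mnl}(b,c) and the Cauchy--Schwarz inequality give $|Q_\theta(S)-Q_{\hth}(S)|\le eD(S)$.

Component (i) contributes $\sum_j\omega_j\Gamma(J_j)\le1/(4\gamma)$ to $\EE_{\mathcal D}\Gamma$, and component (iii) contributes zero. In component (ii), $G(S')+G(S'')=G(S)+G(\hS)=G(S)$. Taking $S=\hS$ in \eqref{eq:design} gives $\EE_qG\le2r/(\gamma K)$. Consequently,
\begin{equation}\label{eq:on}
\hQ-\EE_{\mathcal D}Q_\theta(S)\le\frac{1+r/K^2}{4\gamma}+e\bar D .
\end{equation}

\emph{Step 2: the optimal set.} We may assume $Q_\theta^*>\hQ$. Let $S^*$ be the optimal set for $\theta$ described in Lemma~\ref{lem:mnl}(a). It is nonempty, and $S^*\subseteq\{i:p_i>Q^*_\theta\}\subseteq J$. Set $b_0:=-\hQ$. Then $\sum_{i\in S^*_+}b_i=-G(S^*)\le0$. Since $b_i>0$ on $J$, it follows that $\sum_{i\in S_+^*}|b_i|\le2\hQ\le2$.

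For any $c\in[-2,2]$, Lemma~\ref{lem:mnl}(a) gives
\[
(Q_\theta^*-\hQ)\sum_{i\in S_+^*}a_i(\theta)=\sum_{i\in S_+^*}b_ie^{\delta_i}=e^c\Big(\sum_{i\in S_+^*}b_i(e^{\delta_i-c}-1)-G(S^*)\Big).
\]
We have $a_i(\theta)\ge1$, and $|e^s-1|\le e^4|s|$ for $|s|\le4$. Hence
\begin{equation}\label{eq:key}
e^{-2}(|S^*|+1)(Q_\theta^*-\hQ)\le e^4\sum_{i\in S_+^*}|b_i|\,|\delta_i-c|-G(S^*).
\end{equation}

\emph{Case A: $|S^*|<K$ or $|J|\le K$.} Here $S^*=\{i:p_i>Q_\theta^*\}$. Put $k:=|S^*|$ and $j:=\lceil\log_2k\rceil$. Then $S^*\subseteq J_j\subseteq J$ and $|J_j|\le2^j<2k$. Therefore $G(S^*)\ge G(J_j)\ge(k+1)\Gamma(J_j)$.

Let $c$ be the average of $\delta$ over $(J_j)_+$. For $i\in S^*_+$, we have $|\delta_i-c|\le\sqrt{2(k+1)}\,D(J_j)$. Dividing \eqref{eq:key} by $k+1$ and using the AM--GM inequality,
\begin{align*}
e^{-2}(Q_\theta^*-\hQ)&\le4e^42^{-j/2}D(J_j)-\Gamma(J_j)\\
&\le\frac{1+\gamma\Gamma(J_j)}\gamma+\frac{4e^8\gamma\,2^{-j}D(J_j)^2}{1+\gamma\Gamma(J_j)}-\Gamma(J_j)\\
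&=\frac1\gamma+32e^8\gamma\,\omega_jD(J_j)^2\le\frac1\gamma+32e^8\gamma\bar D^2 .
\end{align*}

\emph{Case B: $|S^*|=K<|J|$.} Let $c$ be the average of $\delta$ over $\hS_+$, so that $\delta_i-c=\psi_i^\top\Delta$. The $K$ largest scores sum to $\hQ\le1$, so $0<b_i\le1/K$ for $i\in J\setminus\hS$. Splitting the sum according to membership in $\hS_+$,
\[
\sum_{i\in S_+^*}|b_i|\,|\delta_i-c|\le2\sqrt{K+1}\,D(\hS)+\frac1K\sum_{i\in S^*\setminus\hS}|\psi_i^\top\Delta|\le2\sqrt{K+1}\,D(\hS)+\|\Delta\|_{M(S^*)}.
\]
By \eqref{eq:design}, $\|\Delta\|^2_{M(S^*)}\le\tr(V^{-1}M(S^*))\|\Delta\|_V^2\le(2r+\gamma KG(S^*))\|\Delta\|_V^2$. The AM--GM inequality then gives
\[
e^4\|\Delta\|_{M(S^*)}\le\frac{2r}{\gamma K}+G(S^*)+\frac{e^8}4\gamma K\|\Delta\|_V^2 .
\]
The terms $G(S^*)$ cancel in \eqref{eq:key}, which leaves
\begin{equation}\label{eq:B}
e^{-2}(Q_\theta^*-\hQ)\le2e^4D(\hS)+\frac{2r}{\gamma K^2}+\frac{e^8}4\gamma\|\Delta\|_V^2 .
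\end{equation}

It remains to bound $\|\Delta\|_V^2$. Take a half-swap $S'$, and let $c'$ be the average of $\delta$ over $S'_+$. The sets $S'_+$ and $\hS_+$ share at least $(K+1)/2$ elements. Summing $(c-c')^2\le2(\delta_i-c)^2+2(\delta_i-c')^2$ over these elements gives $(c-c')^2\le4D(\hS)^2+4D(S')^2$. Hence
\[
\frac1K\sum_{i\in S'\setminus\hS}(\delta_i-c)^2\le\frac{K+1}K\big(D(S')^2+(c-c')^2\big)\le10D(S')^2+8D(\hS)^2 .
\]
The same holds for $S''$, and $S'\setminus\hS$ and $S''\setminus\hS$ partition $S\setminus\hS$. By construction, $\bar D^2\ge\frac12D(\hS)^2+\frac18\EE_q[D(S')^2+D(S'')^2]$. Therefore $\|\Delta\|_V^2\le4\gamma^{-2}+80\bar D^2$ and $D(\hS)\le\sqrt2\,\bar D$.

Substituting these bounds into \eqref{eq:B}, we find that $Q_\theta^*-\hQ=O((1+r/K^2)/\gamma+\gamma\bar D^2)$ in both cases. Adding \eqref{eq:on} proves the lemma.
\end{proof}

We can now prove the theorem. By Lemma~\ref{lem:search}, rounds in which $E_t$ fails contribute at most $1$ to the regret. Probing rounds in which $E_t$ holds contribute $O(d\log^2T)$. For the other rounds, we apply Lemma~\ref{lem:sur}, Lemma~\ref{lem:dec} with $\theta=\theta_\alpha$, and Lemma~\ref{lem:est}. This gives
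\[
R^\pi(T)=O\Big(d\log^2T+\varepsilon T+\frac{(1+r/K^2)T}\gamma+\gamma d\ell_T\Big),
\]
and the choice of $\gamma$ yields the first bound. If $T\ge d^2$, then $\sqrt{dT}\ge dT^{1/4}=\Omega(d\log^2T)$, which yields the second. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Construction.} Set
\[
n:=d-1,\qquad L:=1+\lfloor\log_{32}(T/n^2)\rfloor,\qquad m:=\Big\lfloor\frac T{nL}\Big\rfloor,\qquad\zeta:=\frac1{16\sqrt m}.
\]
Then $L=\Theta(\ell_T)$. Since $L\,16^{L-1}\le32^{L-1}\le T/n^2$, we have $m\ge n16^{L-1}$. It follows that
\begin{equation}\label{eq:scale}
\zeta\sqrt n\,4^L\le\tfrac14,\qquad nLm\zeta\ge\tfrac1{16}\sqrt{nLT/2}=\Omega(\sqrt{dT\ell_T}).
\end{equation}
The first $nLm$ rounds form $L$ stages of length $nm$. Any later rounds repeat the last features, and we discard their nonnegative regret.

Draw $\sigma_1,\dots,\sigma_L$ independently and uniformly from $\{\pm1\}^n$. Define
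\[
\vartheta_j:=\frac1{\sqrt n}\sum_{l=1}^j4^{-l}\sigma_l,\qquad\theta_\alpha:=(\tfrac12,\vartheta_L),\qquad\tau_j:=\sum_{l=j}^L4^{j-l}\sigma_l ,
\]
with $\vartheta_0=0$. Then $\|\vartheta_j\|_2\le1/3$ and $\sigma_{j,k}\tau_{j,k}\in[2/3,4/3]$ for all $k\in[n]$. Let $\rho_j:=\zeta\sqrt n\,4^j\le1/4$. In stage $j$, a product with \emph{direction} $\xi\in\RR^n$, $\|\xi\|_2=1$, has
\[
w:=\big(\tfrac12-2\rho_j\xi^\top\vartheta_{j-1},\ \rho_j\xi\big),\qquad\text{so that}\qquad\alpha=w^\top\theta_\alpha=\tfrac14+\zeta\,\xi^\top\tau_j .
\]
We have $\|w\|_2^2\le(2/3)^2+(1/4)^2<1$, and $|\zeta\xi^\top\tau_j|\le1/12$ by \eqref{eq:scale}. We take $\theta_v=e_1$ and $x_i=v_ie_1$, with valuations that do not depend on $\sigma$. All model assumptions then hold. The two catalogues are as follows.
\begin{enumerate}
\item[(a)] Each stage is split into $n$ blocks of length $m$. In block $k$, product 1 has valuation $1$ and direction $e_k$. Product 2 has $w=0$ and valuation $v_2:=e^{3/4}/(1+e^{3/4})$. All other products have $x=w=0$.
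\item[(b)] Every product has valuation $1$ and a fixed direction in $\{\pm1/\sqrt n\}^n$. Each such direction is used by at least $K$ products.
\end{enumerate}

\begin{lemma}\label{lem:test}
For either catalogue, let $f\in[0,1]$ be a function of the history up to the end of stage $j$. Then $\EE|f-\one(\sigma_{j,k}=1)|\ge1/4$ for every $k\in[n]$.
\end{lemma}

\begin{proof}
Fix all signs except $\sigma_{j,k}$. The two resulting instances have the same features through stage $j$, and any action censors the same products in both. Uncensored prices are at most $1$. So in stage $l\le j$, the utility of a product with direction $\xi$ differs between the instances by at most $2\zeta4^{l-j}|\xi_k|$.

In both catalogues, the largest value of $\xi_k^2$ among the products sums to $m$ over each stage. By Lemma~\ref{lem:mnl}(b) and the chain rule, the KL divergence between the two laws of the history is at most $\sum_{l\le j}2\zeta^2m16^{l-j}\le1/120$. By Pinsker's inequality, their total variation distance is less than $1/2$. The average error of $f$ over the two instances is thus at least $1/4$.
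\end{proof}

Fix a round and an action $(S,p)$. Let $A:=\{i\in S:p_i\le v_i\}$, which is a function of the action alone. Put $a_i:=e^{v_i(1-\alpha_i)}\in[1,e]$ and $c_i:=a_i(v_i-R^*)$. By Lemma~\ref{lem:mnl}(a,d),
\begin{equation}\label{eq:gap}
R^*=\max_{|B|\le K}\sum_{i\in B}c_i,\qquad R^*-R(S,p)\ge\frac{R^*-\sum_{i\in A}c_i}{1+e|A|}.
\end{equation}

\paragraph{Part (a).} Removing products of zero valuation cannot reduce revenue, so we may assume $A\subseteq\{1,2\}$. Write $R(B):=R(B,v)$. In block $k$ of stage $j$, $R(\{1\})$ is the logistic function evaluated at $3/4-\zeta\tau_{j,k}$. The logistic function has slope at least $1/6$ on $[0,1]$, so
\[
\sigma_{j,k}\big(v_2-R(\{1\})\big)\ge\zeta/9.
\]
If $\sigma_{j,k}=-1$, then $R^*\ge R(\{1\})$ gives $c_2\le-\zeta/9$. If $\sigma_{j,k}=1$, then $\{1,2\}$ is optimal, because adding product 1 always helps and adding product 2 improves $\{1\}$. In that case,
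\[
c_2\ge v_2-R(\{1,2\})=\frac{1+a_1}{1+a_1+a_2}\big(v_2-R(\{1\})\big)\ge\frac\zeta{27}.
\]
By \eqref{eq:gap}, the round has regret at least $\frac{\zeta}{27(1+2e)}|\one(2\in A)-\one(\sigma_{j,k}=1)|$. By Lemma~\ref{lem:test} and \eqref{eq:scale}, the regret averaged over $\sigma$ is $\Omega(nLm\zeta)=\Omega(\sqrt{dT\ell_T})$.

\paragraph{Part (b).} In stage $j$, it is optimal to offer $K$ products with direction $-\sigma_j/\sqrt n$. Let $a^*$ be their common weight. Then $R^*=Ka^*(1-R^*)$ and $1-R^*\ge1/(1+eK)$. Extend $A$ to a set $\bar A$ of size $K$ by a fixed rule. By \eqref{eq:gap}, the regret of the round is at least $(4K)^{-2}\sum_{i\in\bar A}(a^*-a_i)$. Moreover,
\[
a^*-a_i\ge\log a^*-\log a_i\ge\frac{4\zeta}{3\sqrt n}\,\#\{k:\operatorname{sign}(\xi_{i,k})=\sigma_{j,k}\}.
\]
For each $k$, apply Lemma~\ref{lem:test} to the fraction of products in $\bar A$ with $\xi_{i,k}<0$. The expected regret of the round is then at least $\zeta\sqrt n/(48K)$. By \eqref{eq:scale}, the regret averaged over $\sigma$ is $\Omega(d\sqrt{T\ell_T}/K)$.

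In both parts, some fixed $\sigma$ attains at least the average. \qed

\subsection{Proof of Theorem~\ref{thm:known}}\label{app:known}

For the upper bound, run Algorithm~\ref{alg}, but offer a maximizer of $Q_{\theta_\alpha}$ in each selling round. Lemmas~\ref{lem:search} and~\ref{lem:sur} give regret $O(d\log^2T)$.

For the lower bound, let $n:=d-1$ and $\theta_v:=(1,\sigma/\sqrt n)/\sqrt2$, with $\sigma$ uniform on $\{\pm1\}^n$. Every product has $w=0$ and $x=(1,\xi/\sqrt n)/\sqrt2$ for some $\xi\in\{\pm1\}^n$, and every $\xi$ occurs. The valuations are $(1+\xi^\top\sigma/n)/2$, so $R_t^*\ge e/(1+e)>5/8+1/10$. By Hoeffding's inequality, a fixed product has valuation above $5/8$ with probability at most $e^{-n/32}$.

Fix the internal randomness of the policy. Over all feedback sequences, at most $(K+1)^t$ different products can be offered in round $t$. For $1\le t\le n/(64\log(K+1))$, the probability that any of them has valuation above $5/8$ is at most $(K+1)^{-t}\le1/2$. If none does, the revenue is at most $5/8$. Each such round therefore has expected regret at least $1/20$. \qed

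\subsection{Computation}\label{app:comp}

We work in real arithmetic and treat the convex quadratic program \eqref{eq:ons} as solved exactly. The value $\hQ$ is computable in polynomial time \citep{rss2010}, and so is $q$, by Lemma~\ref{lem:design}.

The function $\log F$ is explicit, concave and $T^3$-Lipschitz on $\BB$. The corresponding density can therefore be sampled to inverse-polynomial total variation error in polynomial time \citep{lv2007}. Its one-dimensional marginals have bounded kurtosis, by Lemma~\ref{lem:lc}. Median-of-means estimates from $O(\log(NT))$ samples per round thus satisfy \eqref{eq:tol} for all products and rounds with probability at least $1-1/T$.

Couple this implementation with one that substitutes the exact moments whenever \eqref{eq:tol} fails. Our proofs apply to the latter, and the two regrets differ by at most $1$.

\subsection{Necessary Lemmas}\label{app:nec}

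Part (a) of the next lemma is the standard characterization used by \citet{rss2010}.

\begin{lemma}\label{lem:mnl}
Consider an uncensored MNL model with utilities $u_i$, where $u_0=0$. Let $a_i=e^{u_i}$, let the prices be $p_i\ge0$, and let $Q(S)$ be the expected revenue.
\begin{enumerate}
\item[(a)] For every $\rho$,
\[
Q(S)-\rho=\frac{\sum_{i\in S}a_i(p_i-\rho)-\rho}{1+\sum_{i\in S}a_i}.
\]
The optimal revenue $Q^*$ over $|S|\le K$ equals $\max_{|S|\le K}\sum_{i\in S}a_i(p_i-Q^*)$. An optimal set consists of all products with strictly positive score $a_i(p_i-Q^*)$, or of the $K$ highest-scoring ones if there are more than $K$.
\item[(b)] Let $P_s$ be the choice law on $S_+$ for utilities $u+s\delta$, where $\delta_0=0$. Then $\frac d{ds}\EE_{P_s}f=\Cov_{P_s}(f,\delta)$. If $\max_i|\delta_i|\le h$, then $|\EE_{P_1}f-\EE_{P_0}f|\le h\max_i|f_i|$ and $\mathrm{KL}(P_0\|P_1)\le h^2/2$.
\item[(c)] If all utilities lie in $[0,2]$, then every choice probability and every variance is within a factor $e^2$ of its value under the uniform law on $S_+$.
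\item[(d)] For $v,\alpha\in[0,1]$ and $\rho\ge0$, the map $p\mapsto e^{v-\alpha p}(p-\rho)$ is nondecreasing on $[0,v]$. Consequently, in the C-MNL model under Assumption~\ref{ass}, $R_t^*=\max_{|S|\le K}R_t(S,v_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The identity is a rearrangement. At $\rho=Q^*$, its numerator is nonpositive for all feasible $S$, and vanishes exactly for optimal $S$.

(b) The derivative is a direct calculation. The bounds follow from it and from $\mathrm{KL}(P_0\|P_1)=\int_0^1(1-s)\Var_{P_s}(\delta)\,ds$.

(c) All weights lie in $[1,e^2]$, and $\Var(f)=\min_c\EE(f-c)^2$.

(d) The derivative is $e^{v-\alpha p}(1-\alpha(p-\rho))\ge0$. Given any action, apply (a) to its uncensored products, with $\rho$ equal to its revenue. Raising their prices to their valuations keeps the numerator nonnegative, so the revenue does not fall.
\end{proof}

\begin{lemma}[\citealp{lv2007}, Section 5]\label{lem:lc}
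Linear images of log-concave distributions are log-concave. If $X$ is a real log-concave random variable with mean $0$ and variance $1$, then its density is at most $1$, and $\PP(|X|>s)\le e^{1-s}$ for all $s\ge0$.
\end{lemma}

\end{document}
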